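# Grassmannian Interpolation of Low-Pass Graph Filters at the Optimal Rate in the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-pass filters of a parametric graph family can be interpolated on the Grassmann manifold from a limited number of eigensolves. We determine how many are needed. Suppose that an analytic shift operator has its first two derivatives bounded by $\beta$, and that its $k$ lowest frequencies are separated from the others by a gap $\gamma\le\beta/2$. We prove that interpolation in normal coordinates on adaptively chosen panels has error at most $C\exp(-cN\sqrt{\gamma/(k\beta)})$ after $N$ eigensolves. The bound is independent of the graph size and requires no rank or cut-locus assumption. For every fixed $k\ge2$, we prove a matching lower bound for all deterministic methods that sample eigenpairs. We also show that with nodes fixed in advance, such as Chebyshev nodes, the worst-case exponent is only $N\gamma/\beta$ up to logarithmic factors.

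## I. Introduction

Graph signal processing uses the eigenvectors of a shift operator, usually the Laplacian, as a Fourier basis for data on the vertices of a graph [1]. A low-pass filter keeps the part of a signal that lies in the span $\mathcal V$ of the $k$ lowest modes. If the graph depends on a parameter $t$, each new value of $t$ calls for another eigensolve. It is therefore attractive to compute $\mathcal V(t)$ at a few nodes and to interpolate between them.

Savostianov, Schaub and Stamm [2] do so in normal coordinates on the Grassmann manifold [3], [4]. They interpolate the logarithm $\Delta(t)$ of $\mathcal V(t)$ at one base point and return through the exponential map. For $p$ Chebyshev nodes, their main theorem bounds the error of the projector by

$$
4\Big(\frac{4C}{\sigma_{\min}}+1\Big)\frac{\max_t\|\Delta^{(p)}(t)\|_F}{2^{p-1}\,p!}.\tag{1}
$$

It assumes that the trajectory is analytic, that it avoids the cut locus of the base point, and that $\sigma_k(\Delta(t))\ge\sigma_{\min}>0$.

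Several of these restrictions have been addressed elsewhere. Jacobsson et al. [5] show that nonnegative curvature prevents the exponential map from amplifying errors, which removes $\sigma_{\min}$. Bounds in maximum-volume coordinates appear in [6], [7], and Alber et al. [8] treat gapped eigenspaces in Hilbert space on sparse grids. Zhang [9] dispenses with the base point by using discrete parallel transport, and proves geometric convergence at Chebyshev nodes. Geometric rates are also known for projection onto the span of the computed eigenvectors [10], [11].

These geometric rates are governed by a region of analyticity around the whole parameter interval. If the shift operator changes at speed $\beta$ and has gap $\gamma$, one avoided crossing limits the width of that region to order $\gamma/\beta$. The resulting guarantees need on the order of $(\beta/\gamma)\log(1/\varepsilon)$ eigensolves, or more, for accuracy $\varepsilon$.

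We reduce this number to

$$
O\big(\sqrt{k\beta/\gamma}\,\log(1/\varepsilon)\big)
$$

and drop both geometric assumptions behind (1) (Theorem III.1). The method applies the scheme of [2] on panels, which are accepted or halved by a scalar test on computed eigenvalues. For fixed $k$, the count is optimal up to a constant factor, even for Laplacians with affine edge weights. Moreover, no method with prescribed nodes can attain it, however it combines the samples (Theorem IV.1).

The closest precedent for the square root is due to Chiang, Xu and Somma [12]. They bound the length of a path of ground states by $O(\sqrt{\beta/\gamma})$ by integrating the second derivative of the lowest eigenvalue. We use the same idea to count panels. A length bound alone gives only algebraic convergence. Our main new step is to show that a single small second difference of $\lambda_1+\dots+\lambda_k$ forces the logarithm to be holomorphic and bounded on a disc larger than the panel.

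### Outline

Section II fixes notation for graphs and filters. Section III presents the adaptive scheme, and Subsection III-D proves its error bound. Section IV proves the lower bounds, and Section V lists open questions.

## II. Graph Filters

### A. Graphs and shift operators

The Laplacian of an undirected weighted graph on $n$ vertices is the symmetric matrix with zero row sums whose off-diagonal entries are the negated edge weights. Our upper bounds hold for every real symmetric shift operator $L$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_n$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

Fix $1\le k<n$. Ky Fan's principle [13] states that

$$
\mathcal E(L):=\lambda_1+\dots+\lambda_k=\min_\Pi\operatorname{tr}(\Pi L),\tag{2}
$$

where $\Pi$ ranges over the orthogonal projectors of rank $k$. In particular, $|\mathcal E(L_1)-\mathcal E(L_2)|\le k\|L_1-L_2\|$.

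### B. Filters

Suppose $\lambda_k<\lambda_{k+1}$. Let $V\in\mathbb R^{n\times k}$ be an orthonormal basis of the span of the first $k$ eigenvectors, and let $D=VV^\top$. The low-pass filter with frequency response $f$ is

$$
H=V f(V^\top LV)V^\top .
$$

It does not depend on the choice of basis. As in [2], we compare subspaces by

$$
d_F(V,\widetilde V)=\|VV^\top-\widetilde V\widetilde V^\top\|_F .
$$

## III. Eigenspace Interpolation

### A. Parametric graph families

For a family $L(t)$, $t\in[-1,1]$, put $E(t)=\mathcal E(L(t))$ and $\operatorname{gap}(t)=\lambda_{k+1}(t)-\lambda_k(t)$.

**Definition 1 (Regular family).** Let $\beta,\gamma>0$ and $0<r\le1$. A real symmetric family is *$(\beta,\gamma,r)$-regular* if

- $L$ extends holomorphically to $U_r=\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])<r\}$;
- $\|L'\|\le\beta$ on $[-1,1]$ and $\|L''\|\le\beta$ on $U_r$;
- $\operatorname{gap}(t)\ge\gamma$ on $[-1,1]$.

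Every analytic family with a positive gap is regular for some constants. Every analytic trajectory of projectors $D(t)$, which is the setting of (1), arises from the regular family $L=I-D$. By the identity theorem, $L(z)^\top=L(z)$ on $U_r$.

**Problem 1.** An *eigensolve* at $t$ returns $V(t)$ and $\lambda_1(t),\dots,\lambda_{k+1}(t)$. Using as few eigensolves as possible, construct $\widetilde V$ such that $d_F(V(t),\widetilde V(t))\le\varepsilon$ for all $t\in[-1,1]$.

### B. Normal coordinates

We use the following formulas from [4]. Complete a base point $V_\bullet$ to an orthogonal matrix $(V_\bullet\ V_\perp)$. The matrix $V_\bullet^\top V$ is invertible exactly when $\operatorname{im}V=\operatorname{im}(V_\bullet+V_\perp X)$ for some $X$. In that case the logarithm applies $\arctan$ to the singular values of $V_\perp X$. For $\|X\|<1$ this reads

$$
\operatorname{Log}_{V_\bullet}(V)=V_\perp\sum_{j\ge0}\frac{(-1)^j}{2j+1}X(X^\top X)^j.\tag{3}
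$$

A tangent vector is a real $n\times k$ matrix $\Delta$ with $V_\bullet^\top\Delta=0$. Its exponential is

$$
\operatorname{Exp}_{V_\bullet}(\Delta)=e^{\Omega}V_\bullet,\qquad \Omega=\Delta V_\bullet^\top-V_\bullet\Delta^\top.\tag{4}
$$

The exponential of $\operatorname{Log}_{V_\bullet}(V)$ is an orthonormal basis of $\operatorname{im}V$.

### C. Adaptive filter interpolation

**Definition 2 (Certified panel).** Let $[c-h,c+h]\subseteq[-1,1]$ and $\tau=4h$. The panel is *certified* if it satisfies (C0) and at least one of (C1) and (C2):

- (C0) $2h\le r$ and $k\beta\tau^2\le\operatorname{gap}(c)/32$.
- (C1) $k\beta\tau\le\operatorname{gap}(c)/32$.
- (C2) $c\pm\tau\in[-1,1]$ and $2E(c)-E(c-\tau)-E(c+\tau)\le\operatorname{gap}(c)/32$.

Testing a panel takes at most three eigensolves. Condition (C1) is the usual requirement that a perturbation be small compared with the gap. The gain comes from (C2), under which $L$ may change by much more than the gap.

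> **Algorithm 1: Adaptive Riemannian interpolation of a graph filter**
>
> **Require:** $k,\beta,r$, a number $p\ge1$ of nodes per panel, a response $f$.
>
> 1. Start with $[-1,1]$ and halve every uncertified panel until all panels are certified.
> 2. On each final panel, set $V_\bullet=V(c)$ and compute $\Delta_i=\operatorname{Log}_{V_\bullet}(V(t_i))$ at $t_i=c+h\cos\frac{(2i-1)\pi}{2p}$, $1\le i\le p$.
> 3. Given $t$, select a panel containing it and evaluate the Lagrange interpolant $\widetilde\Delta(t)$ of its $\Delta_i$.
> 4. **Return** $\widetilde V(t)=\operatorname{Exp}_{V_\bullet}(\widetilde\Delta(t))$ and $\widetilde H(t)=\widetilde Vf(\widetilde V^\top L(t)\widetilde V)\widetilde V^\top$.

On each panel, steps 2–4 are the procedure of [2]. The algorithm does not need to know $\gamma$.

### D. Error Analysis

We first recall how errors in the tangent space arise and propagate. We then show that the logarithm is holomorphic around a certified panel, and finally we count the panels.

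#### 1) Exponential map and Chebyshev interpolation

The first lemma is a global matrix form of the non-amplification property in [5].

**Lemma III.1.** Let $V$ and $\widetilde V$ be the exponentials of tangent vectors $\Delta$ and $\widetilde\Delta$ at $V_\bullet$. Then $\|V-\widetilde V\|_F$ and $d_F(V,\widetilde V)$ are both at most $\sqrt2\,\|\Delta-\widetilde\Delta\|_F$.

*Proof.* The matrices $\Omega,\widetilde\Omega$ from (4) are skew-symmetric, and

$$
e^\Omega-e^{\widetilde\Omega}=\int_0^1e^{s\Omega}(\Omega-\widetilde\Omega)e^{(1-s)\widetilde\Omega}\,ds .
$$

Hence $\|e^\Omega-e^{\widetilde\Omega}\|_F\le\|\Omega-\widetilde\Omega\|_F=\sqrt2\|\Delta-\widetilde\Delta\|_F$, which gives the first bound. The reflection $\Sigma=2V_\bullet V_\bullet^\top-I$ anticommutes with $\Omega$, so $2VV^\top-I=e^{2\Omega}\Sigma$. Thus $2d_F(V,\widetilde V)=\|e^{2\Omega}-e^{2\widetilde\Omega}\|_F$, and the same estimate gives the second bound. ∎

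**Lemma III.2.** Let a matrix function $F$ be holomorphic in $|z-c|<2h$ with $\|F\|_F\le\mu$. Its interpolant at the $p$ Chebyshev nodes of $[c-h,c+h]$ has error at most $6\mu\,3^{-p}$ on that interval.

*Proof.* This is the classical argument of [14, Ch. 8]. After rescaling, the disc contains the closed Bernstein ellipse with parameter $3$. The $j$th Chebyshev coefficient therefore has norm at most $2\mu3^{-j}$. Interpolation preserves $T_j$ for $j<p$ and maps every other $T_j$ to zero or to some $\pm T_l$. The error is thus at most $4\mu\sum_{j\ge p}3^{-j}$. ∎

#### 2) From a second difference to analyticity

Let $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_1\le\dots\le a_n$ and $a_{k+1}-a_k\ge1$. We split matrices into blocks of sizes $k$ and $n-k$. For complex $X=(X_{ji})_{j>k,\,i\le k}$ define

$$
\|X\|_\pm^2=\sum_{i\le k<j}(a_j-a_i)^{\pm1}|X_{ji}|^2,\qquad \mathcal SX=A_{22}X-XA_{11}.
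$$

The two norms are dual under the bilinear pairing $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. They satisfy $\|X\|_-\le\|X\|_F\le\|X\|_+$ and $\|\mathcal S^{-1}X\|_+=\|X\|_-$. Moreover,

$$
\|X\|_+^2=\|(A_{22}-a_kI)^{1/2}X\|_F^2+\|X(a_kI-A_{11})^{1/2}\|_F^2 .
$$

In a product, we attach each square root to the adjacent factor and bound the other factors in the spectral norm. Using also $Y(Y^\top Y)^j=(YY^\top)^jY$, we obtain

$$
\|ZY^\top X\|_+\le\sqrt2\,\|Z\|_+\|Y\|_+\|X\|_+,\qquad \|Y(Y^\top Y)^j\|_+\le\|Y\|_+^{2j+1}.\tag{5}
$$

Since $\langle Y,XG^\top Z\rangle=\langle G,ZY^\top X\rangle$, duality gives

$$
\|XG^\top Z\|_-\le\sqrt2\,\|G\|_-\|X\|_+\|Z\|_+.\tag{6}
$$

The next lemma controls a perturbation $B$ in these norms without any bound on $\|B\|$.

**Lemma III.3 (Relative bounds).** Let $B$ be real symmetric, and assume

$$
2\mathcal E(A)-\mathcal E(A+B)-\mathcal E(A-B)\le\tfrac1{16}.\tag{7}
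$$

Put $\mathcal TX=B_{22}X-XB_{11}$. Then $\|\mathcal TX\|_-\le\frac{17}{16}\|X\|_+$ for all complex $X$, and $\|B_{21}\|_-\le1/\sqrt{15}$.

*Proof.* Let $\Pi_0$ project onto the first $k$ coordinates. By (2), the two numbers $\operatorname{tr}(\Pi_0(A\pm B))-\mathcal E(A\pm B)$ are nonnegative. Their sum is the left side of (7), so each is at most $1/16$. Applying (2) again shows that every orthogonal projector $\Pi$ of rank $k$ satisfies

$$
|\operatorname{tr}((\Pi-\Pi_0)B)|\le\operatorname{tr}((\Pi-\Pi_0)A)+\tfrac1{16}.
$$

Let $Y$ be real with $\|Y\|_+\le1$, and put $W=(I-Y^\top Y)^{1/2}$. Take $\Pi$ to be the projector onto the orthonormal columns of $\binom{W}{\pm Y}$. Then

$$
\operatorname{tr}((\Pi-\Pi_0)A)=\|Y\|_+^2,\qquad
\operatorname{tr}((\Pi-\Pi_0)B)=\langle Y,\mathcal TY\rangle\pm2\langle YW,B_{21}\rangle .
$$

Using both signs, we get

$$
|\langle Y,\mathcal TY\rangle|+2|\langle YW,B_{21}\rangle|\le\|Y\|_+^2+\tfrac1{16}.\tag{8}
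$$

Taking $\|Y\|_+=1$ shows that the real symmetric operator $\mathcal S^{-1/2}\mathcal T\mathcal S^{-1/2}$ has norm at most $17/16$. Its complexification has the same norm, which proves the first claim.

For the second claim, put $\sigma=1/4$ and choose a real $Y$ with $\|Y\|_+=\sigma$ and $\langle Y,B_{21}\rangle=\sigma\|B_{21}\|_-$. The Taylor coefficients of $1-\sqrt{1-x}$ are nonnegative, so (5) gives

$$
\|Y-YW\|_+\le\sigma\big(1-\sqrt{1-\sigma^2}\big).
$$

Hence $2\langle YW,B_{21}\rangle\ge2\sigma\sqrt{1-\sigma^2}\,\|B_{21}\|_-=\frac{\sqrt{15}}8\|B_{21}\|_-$. By (8), this is at most $1/8$. ∎

We now solve the Riccati equation for the invariant subspace by contraction, as in Stewart [15], but in the weighted norms.

**Proposition 1 (Analyticity on a certified panel).** Let $L$ be regular, let $[c-h,c+h]$ be certified, and put $V_\bullet=V(c)$. Then $V_\bullet^\top V(t)$ is invertible on the panel. The function $\Delta(t)=\operatorname{Log}_{V_\bullet}(V(t))$ extends holomorphically to $|z-c|<2h$, where $\|\Delta(z)\|_F\le0.55$.

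*Proof.* In an ordered orthonormal eigenbasis of $L(c)$, write

$$
\frac{L(c+\tau\zeta)}{\operatorname{gap}(c)}=A+\zeta B+R(\zeta),\qquad A=\frac{L(c)}{\operatorname{gap}(c)},\quad B=\frac{\tau L'(c)}{\operatorname{gap}(c)}.
$$

Taylor's formula and (C0) give $\|R(\zeta)\|\le|\zeta|^2/(64k)$ for $|\zeta|<1/2$. The same bound holds at $\zeta=\pm1$ if $c\pm\tau\in[-1,1]$.

Under (C1), the left side of (7) is at most $2k\|B\|\le1/16$. Under (C2), it is at most $1/32+k\|R(1)\|+k\|R(-1)\|\le1/16$. Lemma III.3 therefore applies in both cases.

Fix $|\zeta|<1/2$ and put

$$
G=\zeta B_{21}+R_{21},\qquad \mathcal KX=\zeta\mathcal TX+R_{22}X-XR_{11}.
$$

Since $\|R_{21}\|_F\le\sqrt k\,\|R\|$, we have

$$
\|G\|_-\le\frac1{2\sqrt{15}}+\frac1{256}<0.14,\qquad
\|\mathcal KX\|_-\le\Big(\frac{17}{32}+\frac1{128}\Big)\|X\|_+\le0.54\,\|X\|_+ .
$$

The column space of $\binom IX$ is invariant under $L(c+\tau\zeta)$ exactly when

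$$
X=\Phi_\zeta(X):=-\mathcal S^{-1}\big(G+\mathcal KX-XG^\top X\big).
$$

On the ball $\|X\|_+\le1/2$, inequality (6) gives

$$
\|\Phi_\zeta(X)\|_+\le0.14+0.27+\tfrac{\sqrt2}{4}\cdot0.14<\tfrac12 .
$$

It also bounds the Lipschitz constant of $\Phi_\zeta$ on the ball by $0.54+0.14\sqrt2<3/4$. The iterates starting from zero are holomorphic in $\zeta$ and converge uniformly. Their limit $X(\zeta)$ is holomorphic, is real for real $\zeta$, and satisfies $X(0)=0$ and $\|X(\zeta)\|_F\le1/2$.

For $t=c+\tau\zeta$ in the panel, let $\Pi(t)$ be the orthogonal projector onto the column space of $\binom I{X(\zeta)}$. It commutes with $L(t)$, and hence with the spectral projector $D(t)$. Thus $\operatorname{tr}(\Pi(t)D(t))$ is an integer. It is continuous in $t$ and equals $k$ at $c$, so $\Pi(t)=D(t)$ throughout the panel.

It follows that $V_\bullet^\top V(t)$ is invertible and that $\Delta$ is given by (3). This series is holomorphic for $|\zeta|<1/2$, with Frobenius norm at most $\operatorname{artanh}(1/2)<0.55$. ∎

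#### 3) Number of panels

We combine the second-derivative estimate behind [12] with dyadic counting in the manner of Birman and Solomyak [16].

**Lemma III.4.** For a $(\beta,\gamma,r)$-regular family, step 1 of Algorithm 1 terminates with at most

$$
J_*:=160\sqrt{k\beta/\gamma}+4/r\tag{9}
$$

panels.

*Proof.* Put $K=k\beta/\gamma$. At level $l$, panels have half-length $h_l=2^{-l}$. Let $l_0$ be the first level with $2^{l_0}\ge32\sqrt K+2/r$. At most $2^{l_0}-1$ splits occur at earlier levels.

Consider a level $l\ge l_0$ at which a split occurs. Condition (C0) holds at this level, so a split panel violates both (C1) and (C2). Failure of (C1) implies

$$
128Kh_l>1,\tag{10}
$$

which proves termination. At most four panels of the level have $c-\tau$ or $c+\tau$ outside $[-1,1]$, and $4<512Kh_l$ by (10). Every other split panel has second difference greater than $\gamma/32$.

The function $E$ is analytic because the gap is positive. By (2), $\widehat E(t)=E(t)-k\beta t^2/2$ is a minimum of concave functions and is therefore concave. It is also $2k\beta$-Lipschitz, so $\int_{-1}^1|\widehat E''|\le4k\beta$. Whenever $c\pm\tau\in[-1,1]$,

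$$
2E(c)-E(c-\tau)-E(c+\tau)=\int_{-1}^1(\tau-|s-c|)_+\,|\widehat E''(s)|\,ds-k\beta\tau^2 .
$$

The centers at one level are spaced by $\tau/2$, so the functions $(\tau-|s-c|)_+$ sum to at most $2\tau$. The integrals therefore sum to at most $8k\beta\tau=32k\beta h_l$. At most $1024Kh_l$ of them can exceed $\gamma/32$.

Level $l$ thus has at most $1536Kh_l$ splits. The final number of panels is one more than the number of splits, and so is at most

$$
2^{l_0}+3072K\,2^{-l_0}\le64\sqrt K+4/r+96\sqrt K .\qquad∎
$$

#### 4) Interpolation error

**Theorem III.1 (Interpolation Error).** Let $L$ be $(\beta,\gamma,r)$-regular, and let $J_*$ be given by (9). For every $p\ge1$, Algorithm 1 is well defined, uses at most $(p+6)J_*$ eigensolves, and satisfies

$$
d_F(V(t),\widetilde V(t))\le5\cdot3^{-p}\qquad\text{for all }t\in[-1,1].
$$

In particular, a budget of $N\ge7J_*$ eigensolves gives

$$
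\sup_{t\in[-1,1]}d_F(V(t),\widetilde V(t))\le5\cdot3^7\exp\Big(-\frac{N\log3}{160\sqrt{k\beta/\gamma}+4/r}\Big).\tag{11}
$$

If $|f|\le f_0$ and $f$ is $f_1$-Lipschitz on $[\lambda_1(t),\lambda_n(t)]$, then also

$$
\|H(t)-\widetilde H(t)\|_F\le5\big(2f_0+(\lambda_n(t)-\lambda_1(t))f_1\big)\,3^{-p}.
$$

*Proof.* If there are $J$ final panels, then $2J-1$ panels were tested. The tests take at most $6J$ eigensolves and supply the base points. Step 2 takes $pJ$ more, and $J\le J_*$ by Lemma III.4.

By Proposition 1, all logarithms are defined. Lemma III.2 gives $\|\Delta(t)-\widetilde\Delta(t)\|_F\le3.3\cdot3^{-p}$. Choose the basis $V=\operatorname{Exp}_{V_\bullet}(\Delta(t))$ for the exact subspace. Lemma III.1 then bounds both $d_F(V,\widetilde V)$ and $\|V-\widetilde V\|_F$ by $5\cdot3^{-p}$. Taking $p=\lfloor N/J_*\rfloor-6$ proves (11).

For the filter, put $\Lambda=V^\top LV$ and $\widetilde\Lambda=\widetilde V^\top L\widetilde V$. Their spectra lie in $[\lambda_1,\lambda_n]$. Subtracting $\frac12(\lambda_1+\lambda_n)I$ from $L$ leaves their difference unchanged, so

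$$
\|\Lambda-\widetilde\Lambda\|_F\le(\lambda_n-\lambda_1)\|V-\widetilde V\|_F .
$$

If $(\mu_i,x_i)$ and $(\widetilde\mu_j,\widetilde x_j)$ are their orthonormal eigenpairs, then

$$
\|f(\Lambda)-f(\widetilde\Lambda)\|_F^2=\sum_{i,j}|f(\mu_i)-f(\widetilde\mu_j)|^2(x_i^\top\widetilde x_j)^2\le f_1^2\|\Lambda-\widetilde\Lambda\|_F^2 .
$$

The claim follows from $\|H-\widetilde H\|_F\le2f_0\|V-\widetilde V\|_F+\|f(\Lambda)-f(\widetilde\Lambda)\|_F$. ∎

**Remark III.1 (Comparison with a single polynomial).** Take $k=1$ and

$$
L(t)=\begin{pmatrix}\beta t&\gamma/2\\ \gamma/2&-\beta t\end{pmatrix},\qquad
D(t)=\frac12\Big(I-\frac{L(t)}{\sqrt{\beta^2t^2+\gamma^2/4}}\Big).
$$

The projector is singular at $\pm i\gamma/(2\beta)$. Any Bernstein ellipse in which it is analytic therefore has parameter $\rho\le e^{\gamma/(2\beta)}$. By (4), $D$ is an entire function of $\Delta$, so the Taylor series of $\Delta$ at zero has radius at most $\gamma/(2\beta)$. For $\gamma<\beta$, the expression (1) is consequently unbounded in $p$, for every admissible base point.

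**Remark III.2 (Prescribed nodes).** Equal panels with $h\le\min\{r/2,\,1/4,\,\gamma/(128k\beta)\}$ satisfy (C0) and (C1) without any test. Hence $O\big((k\beta/\gamma+1/r)\log(1/\varepsilon)\big)$ prescribed nodes suffice for accuracy $\varepsilon\le1/2$.

## IV. Optimality: Lower Bounds for Graph Laplacians

In this section an eigensolve may return more information: the whole spectrum of $L(t)$, together with $D(t)$ and $L(t)D(t)$. A *method* is a deterministic rule that knows $n,k,\beta,\gamma$, performs $N$ eigensolves in $[-1,1]$, and outputs a trajectory $\widetilde V$. Each node may depend on the earlier answers.

We call a graph family *admissible* if its edge weights are positive affine functions on $[-1,1]$ and its Laplacian is $(\beta,\gamma,1)$-regular. We first construct matrices whose lowest eigenvector is hard to recover, and then embed them in Laplacians.

### A. A family with Poisson kernels as eigenvectors

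The construction modifies the single-impurity chain of Koster and Slater [17], written in Fourier variables. Testing against a Blaschke product is a classical device for lower bounds in analytic approximation [18].

**Lemma IV.1.** Let $0<g\le1$ and $N\ge1$. There is an affine real symmetric family $M_g(t)$ with $\|M_g'\|\le2$ and $\lambda_2(t)-\lambda_1(t)\ge g$ for all $t\in\mathbb R$, whose lowest unit eigenvector $v(t)$ has the following property. For every $t_0\in[-1,1]$ and every set of at most $N$ other points $t_i\in[-1,1]$,

$$
\operatorname{dist}\big(v(t_0),\operatorname{span}_{i\ge1}v(t_i)\big)\ge e^{-12\sqrt g}\prod_{i\ge1}\Big(1+\frac{2500\,g}{(t_0-t_i)^2}\Big)^{-1/2}.\tag{12}
$$

*Proof.* **Construction.** Let $P_q(\theta)=(1-|q|^2)/|e^{i\theta}-q|^2$ be the Poisson kernel. Define $\kappa_*>0$ by $\cosh\kappa_*=1+g/7$, and put $\mathcal Q=\{q:|q|\le e^{-\kappa_*}\}$. Write $\langle\cdot\rangle_m$ for the mean over the points $\theta_a=2\pi a/m$, $1\le a\le m$, and $\|\cdot\|_{L^2}$ for the norm with respect to $d\theta/2\pi$.

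Choose $m$ so large that

$$
|\langle P_q\rangle_m-1|\le\tfrac1{20},\qquad e^{-\sqrt g}\|\chi\|_{L^2}^2\le\langle\chi^2\rangle_m\le e^{\sqrt g}\|\chi\|_{L^2}^2\tag{13}
$$

for all $q\in\mathcal Q$ and all real linear combinations $\chi$ of $N+1$ kernels with parameters $q_0,\dots,q_N\in\mathcal Q$. To see that this is possible, write $\chi=T(\theta)/\prod_{j=0}^N|e^{i\theta}-q_j|^2$, where $T$ is a real trigonometric polynomial of degree at most $N$. The functions of this form with $\|T\|_{L^2}=1$ form a compact set in the uniform norm, and this set does not contain zero. Their $L^2$ norms are therefore bounded below, and the Riemann sums of their squares converge uniformly. Compactness of $\mathcal Q$ gives the first inequality in the same way.

Use the index set $\{1,\dots,m,+,-\}$ and define

$$
\ell_a(t)=-\cos\theta_a-t\sin\theta_a,\quad w_a=\frac{4\sqrt g}m,\qquad \ell_\pm(t)=5\mp2t,\quad w_\pm=g .
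$$

Set $M_g(t)=\operatorname{diag}(\ell(t))-\sqrt w\sqrt w^{\top}$, where the square root is taken entrywise. Then $\|M_g'\|=2$.

All weights are positive, so rank-one interlacing gives $\lambda_1<\min\ell\le\lambda_2$. The eigenvalue equation shows that the lowest eigenvector is proportional to $y=(\sqrt{w_\alpha}/(\ell_\alpha-\lambda_1))_\alpha$ and that

$$
F(\lambda_1)=1,\qquad F(\lambda):=\sum_\alpha\frac{w_\alpha}{\ell_\alpha-\lambda}.
$$

The function $F$ is increasing for $\lambda<\min\ell$. Let $F_0$ be the sum of its first $m$ terms.

Put $s=\sqrt{1+t^2}$ and $\varphi=\arctan t$, so that $\ell_a=-s\cos(\theta_a-\varphi)$. For $\lambda=-s\cosh\kappa$ with $\kappa>0$, and $q=e^{-\kappa+i\varphi}$, we have

$$
\frac1{\ell_a-\lambda}=\frac{P_q(\theta_a)}{s\sinh\kappa},\qquad F_0(\lambda)=\frac{4\sqrt g\,\langle P_q\rangle_m}{s\sinh\kappa}.\tag{14}
$$

**The gap.** The last two diagonal entries of $M_g$ give $\lambda_1\le\min(\ell_+,\ell_-)-g$. For $|t|\ge6$ we have $\min(\ell_+,\ell_-)\le-s$.

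For $|t|\le6$ we have $s<6.1$, and the value $\lambda=-s-g$ corresponds to some $q\in\mathcal Q$. By (13) and (14),

$$
F_0(-s-g)\ge\frac{3.8\sqrt g}{\sqrt{2sg+g^2}}\ge\frac{3.8}{\sqrt{13.2}}>1 .
$$

This forces $\lambda_1<-s-g$, since otherwise $F_0(-s-g)\le F(\lambda_1)=1$. For every real $t$ we conclude that

$$
\lambda_1+g\le\min(-s,\ell_+,\ell_-)\le\lambda_2 .
$$

**The eigenvector.** Let $|t|\le1$ and write $\lambda_1=-s\cosh\kappa$. By the preceding step, the associated $q$ lies in $\mathcal Q$. Since $\ell_\pm-\lambda_1\ge4$, we have $F_0(\lambda_1)\ge1/2$. Then (13) and (14) give

$$
\kappa\le\sinh\kappa\le10\sqrt g.\tag{15}
$$

Let $y^0$ consist of the first $m$ entries of $y$. It is proportional to $(P_q(\theta_a))_a$. By the Cauchy–Schwarz inequality, $\|y^0\|^2\ge F_0(\lambda_1)^2/(4\sqrt g)\ge1/(16\sqrt g)$. The remaining two entries contribute at most $g/8$ to $\|y\|^2$. Hence

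$$
\|y^0\|/\|y\|\ge(1+2g^{3/2})^{-1/2}\ge e^{-\sqrt g}.
$$

Let $q_i,\kappa_i,\varphi_i$ correspond to $t_i$. Discarding the last two coordinates and using (13), we find that the distance in (12) is at least

$$
e^{-2\sqrt g}\inf_\chi\frac{\|\chi\|_{L^2}}{\|P_{q_0}\|_{L^2}},\qquad \chi=P_{q_0}-\sum_{i\ge1}x_iP_{q_i},\quad x_i\in\mathbb R.\tag{16}
$$

**The distance.** Define

$$
\mathcal B(\zeta)=\prod_{i\ge1}\frac{\zeta-q_i}{1-\bar q_i\zeta},\qquad \psi(\zeta)=\frac{\zeta\,\mathcal B(\zeta)}{1-\bar q_0\zeta}.
$$

The Poisson formula gives $\int\psi(e^{i\theta})\chi(\theta)\,d\theta/2\pi=\psi(q_0)$. Also, $\|\psi\|_{L^2}^2=(1-|q_0|^2)^{-1}$. Since $\psi$ has only positive frequencies, it pairs only with the negative frequencies of $\chi$. These carry at most half of $\|\chi\|_{L^2}^2$, because $\chi$ is real. Therefore

$$
\|\chi\|_{L^2}^2\ge\frac{2|q_0|^2|\mathcal B(q_0)|^2}{1-|q_0|^2}\ge|q_0|^2|\mathcal B(q_0)|^2\,\|P_{q_0}\|_{L^2}^2,
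$$

where we used $\|P_q\|_{L^2}^2=(1+|q|^2)/(1-|q|^2)$. By (15), $|q_0|\ge e^{-10\sqrt g}$. Finally,

$$
\Big|\frac{1-\bar q_iq_0}{q_0-q_i}\Big|^2
=1+\frac{(1-|q_0|^2)(1-|q_i|^2)}{|q_0-q_i|^2}
\le1+\frac{\sinh\kappa_0\sinh\kappa_i}{\sin^2\frac{\varphi_0-\varphi_i}2}.
$$

We have $|t_0-t_i|/4\le|\varphi_0-\varphi_i|/2\le\pi/4$, so the sine has modulus at least $|t_0-t_i|/5$. Substituting these estimates and (15) into (16) proves (12). ∎

### B. Embedding into graph families

Let $k\ge2$. Let $M(t)$ be an affine real symmetric $m\times m$ family with $\|M'\|\le\beta$, $\lambda_2-\lambda_1\ge\gamma$ and lowest unit eigenvector $v(t)$. For $n\ge m+k$, let $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. With $\nu=\max_{|t|\le1}\|M(t)\|$, define

$$
\widehat M(t)=M(t)\oplus(-\nu I_{k-2})\oplus\nu I_{n-m-k+1},\qquad L(t)=Q\big(2n\nu I+\widehat M(t)\big)Q^\top.\tag{17}
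$$

The row sums of $L(t)$ vanish. Since $QQ^\top=I-\mathbf 1\mathbf 1^\top/n$, its off-diagonal entries are at most $-2\nu+\nu<0$. Its gap at index $k$ equals $\lambda_2(M)-\lambda_1(M)$. Thus $L$ is the Laplacian of an admissible family. This remains true if $\widehat M$ is conjugated by a fixed orthogonal matrix.

We pad $v(t)$ with zeros. The low-frequency subspace of $L(t)$ is then the orthogonal sum of a fixed subspace and the line through $Qv(t)$. The next lemma uses the orthogonal-invariance argument familiar from oracle complexity [19].

**Lemma IV.2.** Suppose a method selects the nodes $t_1,\dots,t_N$ on the family (17). Let $t_0\in[-1,1]$ and $\delta=\operatorname{dist}(v(t_0),\operatorname{span}_{i\ge1}v(t_i))$. Then the method has error at least $\delta/\sqrt2$ at $t_0$ on some admissible family with $n$ vertices.

*Proof.* We may assume $\delta>0$. Let $u$ be the normalized component of $v(t_0)$ orthogonal to all the $v(t_i)$, $i\ge1$. Let $e$ be the last coordinate vector of $\mathbb R^{n-1}$. The reflection $O=I-(u-e)(u-e)^\top$ fixes every such $v(t_i)$ and the middle block of (17).

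Replacing $\widehat M$ by $O\widehat MO$ therefore changes none of the answers at the nodes. By induction, the method selects the same nodes on both families, and it returns the same output. However, $v(t_0)^\top Ov(t_0)=1-\delta^2$, so the two exact subspaces at $t_0$ have distance

$$
\sqrt{2-2(1-\delta^2)^2}\ge\sqrt2\,\delta .
$$

The output is at least half this far from one of them. ∎

### C. Lower bounds

**Theorem IV.1 (Optimality).** Let $k\ge2$, $\beta\ge2\gamma$ and $N\ge1$. The following hold for all sufficiently large $n$.

(a) For every method there is an admissible family on $n$ vertices with

$$
\sup_t d_F(V(t),\widetilde V(t))\ge\tfrac12\exp\big(-112(N+1)\sqrt{\gamma/\beta}\big).
$$

(b) For every method whose nodes are fixed in advance, there is an admissible family on $n$ vertices with

$$
\sup_t d_F(V(t),\widetilde V(t))\ge c_0\exp\Big(-C_0N\frac\gamma\beta\log^2\frac\beta\gamma\Big),
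$$

where $c_0,C_0>0$ are absolute constants.

*Proof.* (a) Put $g=2\gamma/\beta$ and $M=\frac\beta2M_g$, and run the method on (17). We use the identity

$$
\int_{\mathbb R}\tfrac12\log(1+a^2/x^2)\,dx=\pi a
$$

with $a=50\sqrt g$. It shows that the negative logarithm of the product in (12) has mean at most $25\pi N\sqrt g$ over $t_0\in[-1,1]$. For some $t_0$ we therefore have $\delta\ge\exp(-(12+25\pi N)\sqrt g)$. Since $25\pi\sqrt2<112$, Lemma IV.2 gives the claim.

(b) We use one copy of Lemma IV.1 for each dyadic distance from $t_0$. Let $d$ be the largest integer with $d\,2^{d-1}\le\beta/\gamma$. Put

$$
\vartheta=d\gamma/\beta,\qquad b_j=2^{1-j},\qquad g_j=2\vartheta/b_j\qquad(0\le j<d).
$$

Then $g_j\le1$, and maximality of $d$ gives $b_{d-1}<8\vartheta$. For a point $t_0\in[-1,1]$ distinct from the nodes, define

$$
M^{(j)}(t)=\frac{\beta b_j}{2d}\,M_{g_j}\Big(\frac{t-t_0}{b_j}\Big),\qquad
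M(t)=\sum_{j=0}^{d-1}I\otimes\dots\otimes M^{(j)}(t)\otimes\dots\otimes I .
$$

Each $M^{(j)}$ has derivative of norm at most $\beta/d$ and gap at least $\gamma$. Thus $\|M'\|\le\beta$, and $M$ has gap at least $\gamma$. Its lowest eigenvector is the tensor product of the lowest eigenvectors $v_j(t)$ of the factors. Its size does not depend on $t_0$ or on the nodes.

Assign a node at distance $x$ from $t_0$ to the largest $j$ with $x\le b_j$. Then $b_j\le2x+8\vartheta$. In the rescaled variable of $M^{(j)}$, this node lies in $[-1,1]$, and its factor in (12) satisfies

$$
1+\frac{2500\,g_jb_j^2}{x^2}=1+\frac{5000\,\vartheta b_j}{x^2}\le\Big(1+\frac ax\Big)^2,\qquad a:=5000\,\vartheta .
$$

Let $u_j$ be the normalized component of $v_j(t_0)$ orthogonal to the vectors $v_j(t_i)$ at the nodes assigned to $j$. The unit vector $u_0\otimes\dots\otimes u_{d-1}$ is orthogonal to $v(t_i)$ at every node. Its inner product with $v(t_0)$ is the product of the $d$ corresponding distances. Since $12\sum_j\sqrt{g_j}\le12/(1-2^{-1/2})<41$, inequality (12) yields

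$$
\delta\ge e^{-41}\prod_{i=1}^N\Big(1+\frac a{|t_0-t_i|}\Big)^{-1}.
$$

The nodes do not depend on $t_0$, so we may average over $t_0\in[-1,1]$. The mean of $\log(1+a/|t_0-t_i|)$ is at most

$$
\int_0^1\log(1+a/x)\,dx=\log(1+a)+a\log(1+1/a)\le a\big(1+\log(1+\beta/\gamma)\big).
$$

As $d\le1+\log_2(\beta/\gamma)$, this is at most $C_0(\gamma/\beta)\log^2(\beta/\gamma)$. Choose $t_0$ at which the sum of the $N$ logarithms does not exceed its mean, and apply Lemma IV.2. ∎

**Remark IV.1 (Sample complexity).** Fix $k\ge2$ and $r$, let $\beta\ge2\gamma$, and let $\varepsilon$ be below an absolute constant. By Theorems III.1 and IV.1(a), the number of eigensolves needed for Problem 1, in the worst case over graphs of all sizes, is

$$
\Theta\big(\sqrt{\beta/\gamma}\,\log(1/\varepsilon)\big).
$$

For prescribed nodes, Remark III.2 and Theorem IV.1(b) show that it is $(\beta/\gamma)\log(1/\varepsilon)$ up to a factor $O(\log^2(\beta/\gamma))$.

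**Remark IV.2 (Reduced basis methods).** Both lower bounds also hold for procedures that can read all of $L(t)$ but whose output lies in the span of the sampled subspaces, such as Rayleigh–Ritz projection. In (17), the unit vector $Qv(t_0)$ has distance $\delta$ from that span, so the error is at least $\delta$.

## V. Conclusion

A second difference of the sum of the low frequencies certifies that the Grassmann logarithm is holomorphic around a panel (Proposition 1), and concavity limits how often this test can fail (Lemma III.4). Together they give subspace and filter error bounds for every analytic family with a gap (Theorem III.1). For fixed $k$, the number of eigensolves depends optimally on the gap and on the accuracy, and this rate requires adaptive nodes (Theorem IV.1).

We have not optimized the constants, and we do not know whether the factor $\sqrt k$ in (9) is necessary. It is also open whether the logarithms in Theorem IV.1(b) can be removed. Finally, the graphs in our lower bounds are large and dense and have large weights, so better rates may be possible for more restricted graph classes.

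## References

[1] A. Ortega, P. Frossard, J. Kovačević, J. M. F. Moura, and P. Vandergheynst, "Graph signal processing: Overview, challenges, and applications," *Proc. IEEE*, vol. 106, 2018.

[2] A. Savostianov, M. T. Schaub, and B. Stamm, "Grassmanian interpolation of low-pass graph filters: Theory and applications," arXiv:2510.23235, 2025.

[3] R. Zimmermann, "Manifold interpolation and model reduction," arXiv:1902.06502, 2019.

[4] T. Bendokat, R. Zimmermann, and P.-A. Absil, "A Grassmann manifold handbook: Basic geometry and computational aspects," *Adv. Comput. Math.*, vol. 50, 2024.

[5] S. Jacobsson, R. Vandebril, J. Van der Veken, and N. Vannieuwenhoven, "Approximating maps into manifolds with lower curvature bounds," arXiv:2403.16785, 2024.

[6] R. Jensen and R. Zimmermann, "Maximum volume coordinates for Grassmann interpolation: Lagrange, Hermite, and errors," arXiv:2506.01574, 2025.

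[7] Q. Niu, W. Jiang, J. Fei, R. Xiong, and Y. Li, "Stable high-order interpolation on the Grassmann manifold by maximum-volume coordinates and Arnoldi orthogonalization," arXiv:2603.23858, 2026.

[8] C. Alber, M. Bachmayr, R. Scheichl, and H. Yang, "Efficient localised model reduction for multiscale PDEs via Grassmannian interpolation," arXiv:2610.08657, 2026.

[9] H. Zhang, "Second-order steps, spectral accuracy: Discrete parallel transport of invariant subspaces," arXiv:2610.34494, 2026.

[10] P. Sirković and D. Kressner, "Subspace acceleration for large-scale parameter-dependent Hermitian eigenproblems," arXiv:1504.06096, 2015.

[11] F. Hrobat and Y. Nakatsukasa, "Solving a sequence of eigenvalue problems using snapshot and row subsampling," arXiv:2610.19326, 2026.

[12] H.-T. Chiang, G. Xu, and R. D. Somma, "Improved bounds for eigenpath traversal," arXiv:1311.7073, 2013.

[13] K. Fan, "On a theorem of Weyl concerning eigenvalues of linear transformations I," *Proc. Natl. Acad. Sci. USA*, vol. 35, 1949.

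[14] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[15] G. W. Stewart, "Error and perturbation bounds for subspaces associated with certain eigenvalue problems," *SIAM Rev.*, vol. 15, 1973.

[16] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, vol. 73, 1967.

[17] G. F. Koster and J. C. Slater, "Wave functions for impurity levels," *Phys. Rev.*, vol. 95, 1954.

[18] S. D. Fisher and C. A. Micchelli, "The $n$-width of sets of analytic functions," *Duke Math. J.*, vol. 47, 1980.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
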